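# A Short Proof and a Correction for the Monotonicity of p-value Adjusted Clustering Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Klede, Altstidl, Zanca and Eskofier (NeurIPS 2023) asserts that, for $q\ge2$, the p-value adjusted mutual information $\mathrm{PMI}_q$ strictly increases under every consistent improvement of a clustering. We show that this is false for four data points, so the theorem cannot be proved as stated. It becomes true when "strictly increases" is replaced by "does not decrease". We prove this corrected form by summing over data points instead of clusters, using only that $t^{q-1}$ is increasing and convex. The same proof gives the strict inequality, under the original hypotheses, once an arbitrarily small tie-breaking term is added. The corrected form holds exactly for $q\ge1$.

## 1 Introduction

A clustering is often judged by its similarity to a reference, measured by the Rand Index or the Mutual Information. Raw scores depend on the cluster sizes, so they are usually adjusted against a random permutation of the data. Romano et al. [7] treated both adjustments together through the Tsallis mutual information $\mathrm{MI}_q$, where $q=1$ gives the Mutual Information and $q=2$ corresponds to the Rand Index.

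An adjustment should not interfere with the ranking of clearly better clusterings. Gösgens et al. [4] formalized this as monotonicity: the score must strictly increase under perfect splits and perfect merges. They showed that the Adjusted Mutual Information meets this requirement and that the Standardized Mutual Information does not. Klede et al. [5] then proposed the p-value adjustment $\mathrm{PMI}_q$, and their Theorem 4.3 asserts its monotonicity for $q\ge2$.

Their argument is the only one we know of. It rests on two lemmas about the joint entropy. The lemma for merges requires a second derivative, two applications of superadditivity and a separate treatment of $q=2$. The argument then passes a strict inequality through a step function [5, Eqs. (11) and (13)], which need not preserve strictness.

This work shows that the gap cannot be closed (Proposition 4.1), and gives a short proof of the corrected statement that needs neither lemma (Theorem 4.2). We keep the reduction to splits and merges from [4] and the comparison of individual permutations from [5]. The simplification comes from writing the entropy as a sum over data points, as is customary for the BCubed measures [1]. Each summand is then monotone on its own. Appendix A corrects the accompanying claim of [5] on type II bias, and Appendix B settles the range $q<2$.

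## 2 Generalized mutual information as a sum over points

A clustering $A$ partitions $\{1,\dots,N\}$ into $k_A$ nonempty clusters $A_i$. We write $A(v)$ for the cluster containing the point $v$. In examples, $12|34$ stands for $\{\{1,2\},\{3,4\}\}$.

For $q>0$ and $t>0$, put
$$g(t)=\frac{t^{q-1}-1}{q-1}\quad(q\ne1),\qquad g(t)=\ln t\quad(q=1).$$
Since $g'(t)=t^{q-2}$, the function $g$ is strictly increasing. It is convex for $q\ge2$ and concave for $q\le2$.

**Definition 2.1** (Tsallis entropy and mutual information [7])**.** For clusterings $A,B$, let
$$H_q(A)=-\sum_i\frac{|A_i|}{N}\,g\!\left(\frac{|A_i|}{N}\right),\qquad \mathrm{MI}_q(A,B)=H_q(A)+H_q(B)-H_q(A,B),$$
where $H_q(A,B)$ is the entropy of the clustering formed by the nonempty sets $A_i\cap B_j$.

A set $A_i\cap B_j$ equals $A(v)\cap B(v)$ for each of its points $v$. Therefore
$$H_q(A,B)=-\frac1N\sum_{v=1}^N g\!\left(\frac{|A(v)\cap B(v)|}{N}\right).\tag{1}$$

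## 3 Adjustment for chance

For a permutation $\sigma\in S_N$, let
$$D_\sigma(A,B)=\mathrm{MI}_q(A,B)-\mathrm{MI}_q(\sigma(A),B).$$
Throughout, $C$ denotes the permuted reference $\sigma(A)$. The marginal entropies cancel in $D_\sigma$, and $g(s/N)-g(t/N)=N^{1-q}(g(s)-g(t))$. Thus Eq. (1) gives
$$N^qD_\sigma(A,B)=\sum_{v=1}^N\Big[g\big(|A(v)\cap B(v)|\big)-g\big(|C(v)\cap B(v)|\big)\Big].\tag{2}$$

**Definition 3.1** (p-value adjustment [5])**.** Let $\theta(t)$ equal $0$, $\frac12$ or $1$ when $t$ is negative, zero or positive, respectively. With $\sigma$ uniform on $S_N$,
$$\mathrm{PMI}_q(A,B)=\mathbb E_\sigma[\theta(D_\sigma(A,B))].$$

We also consider a variant that breaks ties using the numerator of the Adjusted Mutual Information.

**Definition 3.2** (Tie-breaking)**.** For $\varepsilon>0$,
$$\mathrm{PMI}_q^\varepsilon(A,B)=\mathrm{PMI}_q(A,B)+\varepsilon\,\mathbb E_\sigma[D_\sigma(A,B)].$$

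For fixed $N$ and $q$ there are finitely many scores, so a small enough $\varepsilon$ preserves every strict comparison made by $\mathrm{PMI}_q$. Both measures are symmetric, because $D_\sigma(B,A)=D_{\sigma^{-1}}(A,B)$.

## 4 Monotonicity

### 4.1 Definition of monotonicity

The following notions are those of [4], in the form used in [5].

**Definition 4.1** (Perfect split)**.** A cluster of $B$ is divided into two nonempty clusters $X,Y$, and no cluster of $A$ meets both.

**Definition 4.2** (Perfect merge)**.** Two clusters $X,Y$ of $B$ that lie in the same cluster of $A$ are replaced by $X\cup Y$.

**Definition 4.3** ($A$-consistent improvement)**.** $B'$ is an *$A$-consistent improvement* of $B$ if it arises from $B$ by a nonempty sequence of perfect splits and perfect merges.

**Definition 4.4** (Monotonicity)**.** A symmetric measure $V$ is *monotonous* if $V(A,B')>V(A,B)$ whenever $1<k_A<N$ and $B'$ is an $A$-consistent improvement of $B$.

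We call $V$ *weakly monotonous* if the same condition holds with $\ge$.

### 4.2 A counterexample to strict monotonicity

**Proposition 4.1.** Let $q>0$ and $A=\{A_1,A_2\}$ with $2\le|A_1|\le|A_2|$. Every clustering $B$ that has $A_2$ as a cluster satisfies $\mathrm{PMI}_q(A,B)=\mathrm{PMI}_q(A,A)$. In particular, $\mathrm{PMI}_q$ is not monotonous for any $q>0$ and $N\ge4$.

*Proof of Proposition 4.1.* Since $B(v)\subseteq A(v)$ for all $v$, each summand of Eq. (2) is nonnegative. If $C=A$, all summands vanish. If $C\ne A$, then $A_2$ is not a cluster of $C$, and no cluster of $C$ is large enough to contain it properly. The summands with $v\in A_2$ are then positive. Hence
$$\mathrm{PMI}_q(A,B)=1-\tfrac12\Pr[\sigma(A)=A],$$
whichever such $B$ is chosen. Any such $B\neq A$ is turned into $A$ by perfect merges. ∎

For instance, take $A=12|34$ and $B=1|2|34$. One perfect merge gives $B'=A$, but
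$$\mathrm{PMI}_q(A,B)=\mathrm{PMI}_q(A,B')=\tfrac13\cdot\tfrac12+\tfrac23=\tfrac56.$$
This contradicts [5, Theorem 4.3]. The two scores remain equal under any other convention for $\theta(0)$.

### 4.3 Proof of the corrected theorem for $q\ge2$

**Theorem 4.2.** Let $q\ge2$ and $1<k_A<N$, and let $B'$ be an $A$-consistent improvement of $B$. Then $D_\sigma(A,B')\ge D_\sigma(A,B)$ for every $\sigma$, with strict inequality for at least one $\sigma$. Consequently,
$$\mathrm{PMI}_q(A,B')\ge\mathrm{PMI}_q(A,B)\qquad\text{and}\qquad \mathrm{PMI}^\varepsilon_q(A,B')>\mathrm{PMI}^\varepsilon_q(A,B)\quad\text{for all }\varepsilon>0.$$

*Proof of Theorem 4.2.* Consider a single split or merge, with parts $X,Y$. We show that no summand of Eq. (2) decreases. Only those with $v\in X\cup Y$ can change, and by symmetry we take $v\in X$.

**Case 1.** *Perfect split.* The set $A(v)\cap B(v)$ is unchanged, while $C(v)\cap B(v)$ loses the points of $C(v)\cap Y$. So the summand does not decrease, and it increases if $C(v)$ meets $Y$.

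**Case 2.** *Perfect merge.* Put $x=|C(v)\cap X|$ and $y=|C(v)\cap Y|$. The summand changes by
$$\big[g(|X|+|Y|)-g(|X|)\big]-\big[g(x+y)-g(x)\big].\tag{3}$$
Since $g$ is convex and strictly increasing,
$$g(x+y)-g(x)\ \le\ g(|X|+y)-g(|X|)\ \le\ g(|X|+|Y|)-g(|X|).$$
So the summand does not decrease, and it increases if $C(v)$ does not contain $Y$.

As $1<k_A<N$, some permutation places a given point of $X$ and a given point of $Y$ in one cluster of $C$, and another separates them. This gives a strict increase in each case. The two consequences follow by averaging over $\sigma$, since $\theta$ is nondecreasing. ∎

For the Rand Index, weak monotonicity is even more immediate. When $q=2$, Eq. (2) reads
$$\tfrac12N^2D_\sigma(A,B)=\sum_{\{u,v\}\text{ together in }B}\big(\mathbf 1[u,v\text{ together in }A]-\mathbf 1[u,v\text{ together in }C]\big).$$
A perfect merge only adds nonnegative terms, and a perfect split only removes nonpositive ones.

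The unmodified $\mathrm{PMI}_q$ increases strictly exactly when some $\theta(D_\sigma)$ changes. This gives two simple conditions under which the original conclusion holds.

**Corollary 4.3.** Let $q\ge2$ and $1<k_A<N$. Then $\mathrm{PMI}_q(A,B')>\mathrm{PMI}_q(A,B)$ if $B'$ arises from $B$ by either of the following:

1. a perfect split of a cluster that contains two points from one cluster of $A$;
2. a perfect merge of $X,Y\subseteq A_i$, where $B$ has a cluster $Z\not\subseteq A_i$ with $|Z|=|Y|$.

*Proof of Corollary 4.3.* In the first case, the two points lie in the same part, say $X$. Let $\sigma$ exchange one of them with a point of $Y$. Then a cluster of $C$ meets both $X$ and $Y$.

In the second case, let $\sigma$ exchange $Y$ with $Z$ and fix all other points. Then the cluster $\sigma(A_i)$ contains $X$ but does not contain $Y$.

In both cases $\sigma(B)=B$, so $D_\sigma(A,B)=0$. The proof of Theorem 4.2 gives $D_\sigma(A,B')>0$. Hence $\theta(D_\sigma)$ rises from $\frac12$ to $1$, and no other term of the average decreases. ∎

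## 5 Conclusion and outlook

The monotonicity theorem of [5] is false with a strict inequality. Its corrected form follows by comparing one data point at a time, and it retains the guarantee that a consistent improvement never scores worse. Table 1 collects these results and those of the appendices. We do not know a simple description of all improvements that leave $\mathrm{PMI}_q$ unchanged.

Table 1: Properties of the p-value adjustment.

| | $0<q<1$ | $1\le q<2$ | $q\ge2$ |
|---|:-:|:-:|:-:|
| $\mathrm{PMI}_q$ monotonous | ✗ | ✗ | ✗ |
| $\mathrm{PMI}_q$ weakly monotonous | ✗ | ✓ | ✓ |
| $\mathrm{PMI}_q^\varepsilon$ monotonous for all $\varepsilon>0$ | ✗ | ✓ | ✓ |
| Both type I unbiased | ✓ | ✓ | ✓ |
| $\mathrm{PMI}_q$ type II unbiased | ✗ | ✗ | ✗ |

## Appendix

### A Type I and type II bias

A random clustering is *element-symmetric* if its distribution is invariant under permutations of the points. Let $A$ range over clusterings with $1<k_A<N$, and let $B,B'$ range over independent element-symmetric random clusterings. A measure $V$ is *type I unbiased* if $\mathbb E[V(A,B)]$ is always the same constant [4]. It is *type II unbiased* if $\mathbb E[\theta(V(A,B)-V(A,B'))]$ is always $\frac12$ [5].

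Proposition 3.1 of [5] asserts both properties for $\mathrm{PMI}_q$. The first is the familiar fact that a mid-p-value [6] has mean $\frac12$, and it survives tie-breaking.

**Proposition A.1.** $\mathrm{PMI}_q$ and $\mathrm{PMI}_q^\varepsilon$ are type I unbiased.

*Proof of Proposition A.1.* Given the cluster sizes of $B$, the clusterings $B$ and $\sigma^{-1}(B)$ are independent and identically distributed. So $D_\sigma(A,B)=\mathrm{MI}_q(A,B)-\mathrm{MI}_q(A,\sigma^{-1}(B))$ is distributed symmetrically about zero. Thus $\mathbb E[\theta(D_\sigma)]=\frac12$ and $\mathbb E[D_\sigma]=0$. ∎

The second property fails. Moreover, no deterministic function of the contingency table combines it with monotonicity.

**Proposition A.2.** No deterministic measure with $V(\sigma(A),\sigma(B))=V(A,B)$ for all $\sigma,A,B$ is both monotonous and type II unbiased. Furthermore, $\mathrm{PMI}_q$ is not type II unbiased for any $q>0$.

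*Proof of Proposition A.2.* Let $A=12|34$. Draw $B$ uniformly from the clusterings with sizes $(2,2)$, and $B'$ uniformly from those with sizes $(3,1)$. By invariance, $V(A,B')$ is a constant $c$. Put $a=V(A,A)$ and $b=V(A,13|24)=V(A,14|23)$. Type II unbiasedness requires
$$\theta(a-c)+2\,\theta(b-c)=\tfrac32.$$
The second term is an integer, so both values of $\theta$ must be $\frac12$. Hence $a=b$.

However, $A$ is an $A$-consistent improvement of $13|24$: split into singletons, then merge. Monotonicity therefore requires $a>b$. For $\mathrm{PMI}_q$, Eq. (2) gives $a=\frac56$ and $b=\frac13$, so again $a\ne b$. ∎

### B The range $q<2$

For $1\le q<2$, individual summands of Eq. (2) can decrease under a merge, but their total cannot. The proof below adapts Daróczy's use of Jensen's inequality to show that conditioning reduces entropy [2]; see also [3, Proposition 3.1].

**Proposition B.1.** Theorem 4.2 also holds for $1\le q<2$.

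*Proof of Proposition B.1.* Only Case 2 used convexity. Write $x_v,y_v$ for the quantities $x,y$ at $v\in X$. Each cluster $C_i$ that meets $X$ contributes $|C_i\cap Y|$ to the following sum, so
$$\sum_{v\in X}\frac{y_v}{x_v}\le|Y|.\tag{4}$$
We have $g(x+y)-g(x)=x^{q-1}g(1+y/x)$ and $x_v\le|X|$. Also, $g$ is concave, strictly increasing, and nonnegative on $[1,\infty)$. Jensen's inequality and Eq. (4) yield
$$\begin{aligned}\sum_{v\in X}\big[g(x_v+y_v)-g(x_v)\big]&\le|X|^{q-1}\sum_{v\in X}g\!\left(1+\frac{y_v}{x_v}\right)\\&\le|X|^q\,g\!\left(1+\frac{|Y|}{|X|}\right)=|X|\,\big[g(|X|+|Y|)-g(|X|)\big].\end{aligned}$$
Thus the changes in Eq. (3) have a nonnegative sum over $X$. The same holds over $Y$ by symmetry.

For strictness, let $\sigma$ exchange a point of $Y$ with a point outside the cluster of $A$ that contains $X\cup Y$. Such a point exists because $k_A>1$. The left side of Eq. (4) is then $|Y|-1$, so the sum over $X$ is positive. ∎

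**Proposition B.2.** For $0<q<1$, $\mathrm{PMI}_q$ is not weakly monotonous.

*Proof of Proposition B.2.* Let $A=123456|78$ and $B=12|34|5678$, and consider the perfect merge $B'=1234|5678$. The smaller cluster of $C$ is uniform among the 28 pairs of points. By Eq. (2),
$$(1-q)N^qD_\sigma(A,B)=\sum_{i,j}|C_i\cap B_j|^q-\sum_{i,j}|A_i\cap B_j|^q,$$
and likewise for $B'$. With $t=2^q\in(1,2)$ and $s=3^q$, the values are as follows.

| Smaller cluster of $C$ | Number of pairs | Value for $B$ | Value for $B'$ |
|---|:-:|:-:|:-:|
| inside $5678$ | 6 | $0$ | $0$ |
| $12$ or $34$ | 2 | $t(t-2)<0$ | $0$ |
| any other pair inside $1234$ | 4 | $(t-2)^2>0$ | $0$ |
| one point in each of $1234$ and $5678$ | 16 | $s-3t+3$ | $2s+2-t^2-2t$ |

The expression $s-3t+3=t^{\log_23}-3t+3$ is strictly convex in $t$ and vanishes at $t=2$ and $t=4$. It is therefore positive for $1<t<2$. Using only $\theta\le1$ for the last entry of the table, we obtain
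$$\mathrm{PMI}_q(A,B')\le\frac{3+1+2+16}{28}<\frac{3+0+4+16}{28}=\mathrm{PMI}_q(A,B).\qquad∎$$
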